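# Learning functionals on streams by linear regression on the log-signature

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear functionals of the signature approximate every continuous function on a compact set of streams. The log-signature stores the same information without algebraic redundancy. It is generally understood to lose this approximation property, and is therefore paired with a nonlinear model. We determine how much is lost. For weakly geometric rough paths of any roughness there are only two obstructions: repetition or reversal of a path, and paths conjugate to a straight line. When neither is present, linear functionals of the log-signature are dense in the continuous functions.

For time-augmented paths on a fixed interval we identify the closed linear span explicitly, and deduce that the expected log-signature determines a compactly supported law away from straight lines. On compact sets of such paths that avoid lines, a normalised linear signature model of degree $N$ is reproduced within $2^{-N}$ by a linear log-signature model of degree $O(N\log N)$. Every strong solution of a Brownian stochastic differential equation started at zero is an almost sure limit, uniformly in time, of linear functionals of the running log-signature.

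## 1 Introduction

Controlled differential equations

$$dY_t=V(Y_t)\,dX_t$$

are a standard model for the effect of a data stream $X$ on a system. The *signature* $S(X)$, the series of iterated integrals of $X$, is a natural feature set for learning such effects. A product of two of its coordinates is a linear combination of other coordinates. By the Stone–Weierstrass theorem, linear regression on the signature is therefore universal [11].

The *log-signature* $\log S(X)$ removes exactly these product relations. Its coordinates do not span an algebra, and in a Lie basis they are algebraically independent. Liao, Lyons, Yang and Ni [12, Section 2.3] accordingly list universality as the property that the log-signature gives up. They ask which learning algorithms should be combined with these features, and propose a recurrent network, the Logsig-RNN.

Universality does fail, as three line segments already show (Example 2.1). We prove that such elementary examples are the only source of failure. The main contributions are the following.

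1. **Arbitrary streams.** The only linear constraints on the log-signature come from repetition, reversal and conjugates of straight lines (Theorem 4.1). No time channel is needed, closed paths are allowed, and the roughness is arbitrary.
2. **Time-augmented streams.** On a fixed interval, a continuous function can be approximated if and only if its restriction to the straight lines is linear in the log-signature. The expected log-signature determines a compactly supported law off those lines (Corollary 4.1).
3. **Cost in degree.** In the same setting, away from lines, the log-signature replaces the signature in a linear model with a logarithmic factor in the degree and an exponentially small error (Theorem 4.2).
4. **Stochastic differential equations (SDEs).** Linear functionals of the log-signature of time-augmented Brownian motion are dense in every $L^q$, $q<\infty$. They also approximate continuous adapted processes uniformly in time (Theorem 4.3).

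The main tool is a substitute for the missing product rule. Generating functions of log-signature coordinates are meromorphic, and their residues factorise (Lemma B.2). Products of features are thus recovered from the tail of the log-signature by linear operations.

### 1.1 Related Work

#### 1.1.1 Linear models on the signature

Levin, Lyons and Ni [11] introduced linear regression on the signature, called Sig-OLR in [12]. Chevyrev and Lyons [4] and Chevyrev and Oberhauser [5] developed the dual statement that expected signatures determine laws. Horvath et al. [10] give rates for signature regression. These results concern the full signature.

#### 1.1.2 The log-signature in machine learning

The Logsig-RNN [12] and neural rough differential equations [15] apply a nonlinear model to log-signatures. Recent work continues to treat the loss of linear universality as the price of the smaller representation; see [16, Section 3.3] and [17, Appendix C.1]. We know of no earlier density theorem for linear functionals of the log-signature.

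#### 1.1.3 Singularities of the log-signature

Lyons and Sidorova [14] conjectured that straight lines are the only reduced paths of bounded variation whose log-signature has infinite radius of convergence. Friz, Lyons and Seigal [7] settled the case of a polynomial log-signature. Boedihardjo, Geng and Wang [2] corrected the conjecture to allow conjugation. They also used matrix developments to relate singularities of the log-signature to iterated integrals of exponential one-forms, and we borrow this idea. Boguslavskaya [3] proved the corrected conjecture for paths of bounded variation.

These papers concern the singularities of a single path. Our Lemmas A.1 and B.3 are rigidity statements of the same kind, proved here in the form we need. Density requires a further result: the singularities of different paths cannot cancel, even when averaged against an arbitrary signed measure. This is Proposition B.1.

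## 2 The Log-Signature of a Path

### 2.1 Paths with finite $p$-variation

Fix $p\ge1$ and $E=\mathbb R^d$. A *path* is a weakly geometric $p$-rough path in $E$ on a compact interval [8]. For $p<2$ this is an ordinary continuous path of finite $p$-variation. We write $\|X\|$ for the $p$-variation in the Carnot–Carathéodory metric. It is invariant under reversal and subadditive under concatenation. A path on $[0,T]$ is *time-augmented* if its first coordinate is $t$.

### 2.2 The signature and its logarithm

Give the algebra $T((E))$ of tensor series the product topology. For a series $\mathbf x$, let $\mathbf x_n$ be its level $n$, and let $\langle\mathbf x,w\rangle$ be the coefficient of the word $w=w_1\cdots w_n$. A *linear functional* is a finite sum $f=\sum_w f_w\langle\cdot,w\rangle$. Its degree is the length of its longest word, and $|f|_{\ell^1}=\sum_w|f_w|$.

The signature is given by

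$$\langle S(X),w\rangle=\int_{t_1<\dots<t_n}dX^{w_1}_{t_1}\cdots dX^{w_n}_{t_n}.$$

Signatures form a group $\mathcal S$, in which multiplication is concatenation and inversion is reversal. For $g\in\mathcal S$, the log-signature $\log g$ is a Lie series. We put $g^s=\exp(s\log g)$ for real $s$. This series need not belong to $\mathcal S$.

**Definition 2.1 (Admissible set).** Let $\mathcal S_R=\{S(X):\|X\|\le R\}$. An *admissible set* is a compact subset of some $\mathcal S_R$.

The signatures of any set of paths that is compact in $p$-variation form an admissible set.

### 2.3 Linear relations between log-signatures

#### 2.3.1 Straight paths

**Example 2.1.** The path $t\mapsto(t,vt)$ on $[0,1]$ has log-signature $e_1+ve_2$. On the three paths with $v=-1,0,1$, every linear functional of the log-signature misses the function $v^2$ by at least $1/2$.

Conjugation by a fixed signature acts linearly on log-signatures, so it preserves relations of this kind.

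**Definition 2.2 (Straight signature).** An element $g\in\mathcal S$ is *straight* if $\log g=a\,l\,a^{-1}$, where $a\in\mathcal S$ and $l$ is a Lie polynomial of degree at most $\lfloor p\rfloor$. We write $K_{\rm str}$ for the set of straight elements of $K$.

For $p<2$, a straight signature is obtained by following a path, then one line segment, and then the increments of the first path in reverse. For $p\ge2$ the segment may be a pure rough path $t\mapsto\exp(tl)$. The identity is straight.

#### 2.3.2 Repetition and reversal

Repeating a path $k$ times multiplies its log-signature by $k$, and reversing it changes the sign.

**Definition 2.3 (Homogeneous function).** A function $F$ on $K\subset\mathcal S$ is *homogeneous* if $F(g)=cF(h)$ whenever $g,h\in K$, $c\in\mathbb R$ and $\log g=c\log h$.

Away from straight paths, this condition only concerns repetition and reversal.

**Lemma 2.1.** *Let $g,h\in\mathcal S$ satisfy $\log g=c\log h$. If $h$ is not straight, then $g$ and $h$ are integer powers of one element of $\mathcal S$.*

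The proof is in Appendix A.

## 3 The Logsig-OLR Model

We name the model by analogy with Sig-OLR.

**Model 3.1 (Logsig-OLR).** A Logsig-OLR model of degree $D$ is a map $X\mapsto\ell(\log S(X))$, where $\ell$ is a linear functional of degree at most $D$.

For an admissible set $K$, let $\mathcal L(K)$ be the uniform closure in $C(K)$ of the functions $g\mapsto\ell(\log g)$, over all degrees.

**Remark 3.1 (Link with the Logsig-RNN).** This is the model of [12] with a single time window and identity activations. It has no recurrence and no nonlinearity after the log-signature layer.

## 4 Universality of the Logsig-OLR Model

We first illustrate how products arise. Let $g$ be the signature of a planar path $(t,Z_t)$ on $[0,1]$. For small $z$,

$$\sum_{k\ge0}\langle\log g,1^k2\rangle z^k=\frac{z}{e^z-1}\int_0^1e^{zt}\,dZ_t .$$

The residues at $z=2\pi\mathrm im$, $m\neq0$, give the Fourier coefficients of $dZ$. Now consider $\sum_{k,n}\langle\log g,1^k221^n\rangle z^k\alpha^n$ for small real $\alpha\ne0$. Its continuation has, at the same point, the residue

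$$\frac{2\pi\mathrm im}{1-e^{\alpha}}\left(\int_0^1e^{2\pi\mathrm imt}\,dZ_t\right)\left(\int_0^1e^{\alpha(1-t)}\,dZ_t\right).$$

This is a product of two features, although the series is linear in $\log g$. Both formulas are instances of the calculations in Appendix B, which lead to our main result.

**Theorem 4.1 (Universality of the Logsig-OLR Model).** *Let $K$ be admissible and $F\in C(K)$. Then $F\in\mathcal L(K)$ if and only if*

1. *$F$ is homogeneous, and*
2. *the restriction of $F$ to $K_{\rm str}$ is a uniform limit of functions $g\mapsto\ell(\log g)$.*

*In particular, $\mathcal L(K)=C(K)$ if $K$ has no straight element and no two distinct elements of $K$ are integer powers of one signature.*

With a time channel and a fixed interval, the first condition disappears and the second is explicit.

**Corollary 4.1 (Time-augmented streams).** *Let $T>0$, and let $K$ be an admissible set of signatures of time-augmented paths on $[0,T]$.*

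1. *$K_{\rm str}$ consists of the $g\in K$ for which $\log g$ has degree at most $\lfloor p\rfloor$. A function $F\in C(K)$ belongs to $\mathcal L(K)$ if and only if it agrees on $K_{\rm str}$ with a Logsig-OLR model of degree $\lfloor p\rfloor$. For $p<2$, this says that $F$ is affine in the slope on the line segments in $K$.*
2. *Two probability measures on $K$ with the same expected log-signature agree on $K\setminus K_{\rm str}$. They are equal if one of them gives no mass to $K_{\rm str}$.*

*Proof.* The description of $K_{\rm str}$ follows from Lemma A.1, and shows that this set is closed. The restrictions of Logsig-OLR models to it form a finite-dimensional, hence closed, space. If $\log g=c\log h$ in $K$, the time coordinate gives $c=1$. So every function on $K$ is homogeneous, and Theorem 4.1 gives part 1.

In part 2, the difference of the measures annihilates $\mathcal L(K)$. This space contains all continuous functions vanishing on $K_{\rm str}$, so the measures agree off $K_{\rm str}$. The last assertion follows by comparing total masses. ∎

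The next theorem bounds the degree that is needed. Its proof is constructive.

**Theorem 4.2 (Degree Comparison Theorem).** *Let $K$ be an admissible set of signatures of time-augmented paths on $[0,1]$. Suppose that none of the underlying $E$-valued paths is a line segment. There is a constant $C=C(K)$ with the following property. For every integer $N\ge2$ and every linear functional $f$ of degree at most $N$ with $|f|_{\ell^1}\le1$, there is a linear functional $\ell$ of degree at most $CN\log N$ such that*

$$\sup_{g\in K}|f(g)-\ell(\log g)|\le2^{-N}.$$

Finally we return to the learning problem of [12].

**Theorem 4.3 (Learning SDEs).** *Let $W$ be a Brownian motion in $\mathbb R^{d-1}$ on $[0,1]$, where $d\ge2$. Let $X$ be the Stratonovich lift of $(t,W_t)$, and put $L_t=\log S(X)_{0,t}$.*

1. *For $1\le q<\infty$, the variables $\ell(L_1)$ are dense in $L^q(\sigma(W))$.*
2. *Let $Y$ be a continuous real process with $Y_0=0$, adapted to the completed filtration of $W$. There are deterministic linear functionals $\ell_n$, independent of $t$, such that almost surely*

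$$\sup_{0\le t\le1}|Y_t-\ell_n(L_t)|\longrightarrow0 .$$

The three theorems are proved in Appendices B, C and D respectively.

## 5 Examples

### 5.1 Paths with two segments

The coefficients of the Baker–Campbell–Hausdorff series $\log(\exp(e_1+ue_2)\exp(e_1+ve_2))$ are polynomials in $(u,v)$. By Corollary 4.1, their closed linear span in $C([-1,1]^2)$ consists of exactly the functions that are affine on the diagonal.

### 5.2 Closed curves without a time channel

Let $p<2$, and let $K$ be an admissible set of signatures of closed planar curves with signed area $1$. A straight signature with zero increment is the identity, so $K_{\rm str}$ is empty. If $\log g=c\log h$ in $K$, comparing areas gives $c=1$. Hence $\mathcal L(K)=C(K)$.

### 5.3 Data generated by an SDE

The synthetic experiment of [12] uses

$$dY_t=(-\pi Y_t+\sin\pi t)\,dt+Y_t\circ dW_t,\qquad Y_0=0 .$$

After rescaling time, Theorem 4.3 applies on any bounded interval $[0,T]$. The mean square error of the best Logsig-OLR predictor of $Y_T$ tends to zero as the degree grows.

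## 6 Conclusion

Apart from repetition, reversal and conjugates of straight lines, the log-signature has the same linear approximation power as the signature. Outside these cases, nonlinear models such as the Logsig-RNN are not needed for universality, although they may be far more efficient. Our degree bound covers time-augmented paths on a fixed interval. We make no claim about the numerical conditioning of the approximating functionals.

# Appendix

## A Preliminaries from Rough Path Theory

We use the following known facts.

**(F1) Estimates and calculus** ([13]; [8, Chapters 8–10]). Put $|\mathbf x|_\gamma=\sum_w\gamma^{|w|}|\langle\mathbf x,w\rangle|$. Call $\mathbf x$ *entire* if this is finite for every $\gamma>0$. By factorial decay, $\sup_{g\in\mathcal S_R}|g|_\gamma<\infty$.

Integrals of smooth one-forms along a path, and solutions of linear equations driven by it, are again paths and obey the classical rules of calculus. Let $\theta\in E^*$ and $x_t=\theta(X_t-X_0)$, and let $J$ be a compact interval containing the range of $x$ in its interior. Then

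$$(\varphi_1,\dots,\varphi_n)\longmapsto\int_{t_1<\dots<t_n}\prod_k\varphi_k(x_{t_k})\,dX^{w_k}_{t_k}$$

is a bounded multilinear form on $C^{\lfloor p\rfloor+1}(J)$.

Also, $\exp(l)\in\mathcal S$ for every Lie polynomial $l$ of degree at most $\lfloor p\rfloor$ [7, Section 2].

**(F2) Arcs** ([1, Lemmas 3.2 and 4.6]). A *signature path* is a curve $t\mapsto gS(X)_{0,t}$ with $g\in\mathcal S$. Two distinct elements $g,h\in\mathcal S$ are joined by an injective signature path, unique up to reparametrisation. Its image $[g,h]$ is contained in the image of every signature path from $g$ to $h$. We set $[g,g]=\{g\}$. It follows that

$$[g,h]=[h,g],\qquad a[g,h]=[ag,ah],\qquad [g,h]\subset[g,a]\cup[a,h]\quad(a\in\mathcal S).$$

**(F3) Lifts** ([1, Lemma 4.2 and its proof]). Fix $k\ge1$. Levels $1,\dots,k$ of $t\mapsto S(X)_{0,t}$ define a path $\tilde X$ in $\tilde E=E\oplus\dots\oplus E^{\otimes k}$, with $\|\tilde X\|$ bounded in terms of $\|X\|$. There is a linear map $\Phi_k:T((E))\to T((\tilde E))$ with $\Phi_k(S(X))=S(\tilde X)$. Level $n$ of $\Phi_k(\mathbf x)$ depends only on the levels up to $kn$ of $\mathbf x$.

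The next lemma uses the usual axis construction for groups acting on trees [6], followed by a variation argument as in [7].

**Lemma A.1.** *Let $1\ne g\in\mathcal S_R$. Then $g$ is straight if and only if $g^s\in\mathcal S$ for a dense set of real $s$. In that case $g^s\in\mathcal S_{3R}$ for $0\le s\le1$. If moreover $g=S(X)$ with $X$ time-augmented on $[0,T]$, then $\log g$ has degree at most $\lfloor p\rfloor$ and $S(X)_{0,t}=g^{t/T}$.*

*Proof.* If $g$ is straight, then $g^s=a\exp(sl)a^{-1}\in\mathcal S$ for every $s$.

Conversely, suppose that the group $\mathcal D=\{s:g^s\in\mathcal S\}$ is dense. Let $k$ be the first nonzero level of $\log g$. Choose a linear functional $\vartheta$ on level $k$ with $\vartheta(\log g)=1$. Then

$$\vartheta(g^sh)=s+\vartheta(h)\qquad(h\in\mathcal S,\ s\in\mathbb R).$$

Call a set $\{|\vartheta|\le b\}$ a slab, and put $I_j=[g^{-j},g^j]$. By (F2), $I_j$ and $I_{j+1}$ differ only within $g^{-j-1}[1,g]\cup g^j[1,g]$. This set misses any given slab when $j$ is large. So there is a set $\mathcal A$ that agrees in each slab with $I_j$ for all large $j$. It is nonempty, because each $I_j$ meets $\{\vartheta=0\}$.

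For $s\in\mathcal D$, the arcs $I_j$ and $g^sI_j=[g^{-j}g^s,g^jg^s]$ differ only within $g^{-j}[1,g^s]\cup g^j[1,g^s]$. Hence $g^s\mathcal A=\mathcal A$. Since $\mathcal A\subset\bigcup_{i\in\mathbb Z}g^i[1,g]$, we can choose $a\in\mathcal A\cap[1,g]$.

The points $g^sa$ with $s\in\mathcal D\cap[0,1]$ lie in $\mathcal A$ and in one slab, hence in one arc $I_j$. As $I_j$ is compact, $g^sa\in I_j$ for all $s\in[0,1]$. The curve $s\mapsto g^sa$ is continuous and injective. It therefore parametrises a subarc of $I_j$, and is a signature path.

Put $l=a^{-1}(\log g)a$. We have shown that $\exp((t-s)l)=S(Z)_{s,t}$ for some path $Z$. Taking logarithms gives

$$(t-s)|l_n|\le C_n\,\omega(s,t)^{n/p},$$

where $\omega(s,t)=\|Z|_{[s,t]}\|^p$ is continuous and superadditive. Summing over partitions with mesh tending to zero gives $l_n=0$ for $n>p$. Thus $g$ is straight.

The subarc is $[a,ga]$, which lies in $[a,g]\cup g[1,a]\subset[1,g]\cup g[1,g]$. By (F2), $[1,g]\subset\mathcal S_R$. Hence $g^s=(g^sa)a^{-1}\in\mathcal S_{3R}$ for $0\le s\le1$.

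If $X$ is time-augmented, the signature path of $2j$ copies of $X$ started at $g^{-j}$ is injective, so its image is $I_j$. Thus $1\in\mathcal A$, and we may take $a=1$. Then $\log g=l$ and $[1,g]=\{g^s:0\le s\le1\}$. Comparing time coordinates gives $S(X)_{0,t}=g^{t/T}$. ∎

*Proof of Lemma 2.1.* The subgroup $\{s:h^s\in\mathcal S\}$ of $\mathbb R$ contains $1$ and $c$. By Lemma A.1 it is not dense, so it is cyclic. ∎

**Lemma A.2.** *Let $g,h\in\mathcal S$ have logarithms that vanish below level $k$.*

1. *$\log\Phi_k(g)=\Phi_k(\log g)$, and the first level of this series is $(\log g)_k$.*
2. *$\log g=c\log h$ if and only if $\log\Phi_k(g)=c\log\Phi_k(h)$.*
3. *If $\Phi_k(g)$ is straight, so is $g$.*

*Proof.* The lift solves $dZ=Z\otimes dX$ in the algebra truncated at level $k$. The right side does not depend on the top level of $Z$, and the truncation of $g$ is $1+(\log g)_k$. So the initial values $1$ and $g$ give the same increments. It follows that $\Phi_k(g^j)=\Phi_k(g)^j$ for $j\in\mathbb N$. Each coordinate of both sides is a polynomial in $j$, and comparing linear terms gives the identity in part 1. The first level is the increment of the lift, which is $(\log g)_k$.

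The projection $\tilde E\to E$ induces an algebra homomorphism that sends $\Phi_k(g)$ to $g$. It maps signatures to signatures, and Lie polynomials to Lie polynomials of no larger degree. Together with part 1, this gives parts 2 and 3. ∎

**Lemma A.3.** *For all $k$, $R$ and $\gamma$, the quantity $|\Phi_k(\log g)|_\gamma$ is bounded over all straight $g\in\mathcal S_R$.*

*Proof.* Let $w$ be a word of length $n$ in a basis of $\tilde E$. The function $s\mapsto\langle\Phi_k(g^s),w\rangle$ is a polynomial of degree at most $kn$. By Lemma A.1, (F3) and (F1), it is bounded on $[0,1]$ by $C_bb^{-n}$ for every $b>0$, uniformly in $g$ and $w$. By Markov's inequality for polynomials, its derivative at zero satisfies

$$|\langle\Phi_k(\log g),w\rangle|\le2(kn)^2C_bb^{-n}.$$

Take $b>\gamma\dim\tilde E$ and sum over $w$. ∎

## B Proof of Universality of the Logsig-OLR Model

### B.1 Auxiliary Lemmas

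Fix an admissible set $K$ and $\theta\in E^*$. For $g=S(X)$, put $\tau=\tau(g)=\theta(g_1)$ and $x_t=\theta(X_t-X_0)$. Let $\mathsf e(v)=(e^v-1)/v$. This function is entire, with simple zeros at the points of $2\pi\mathrm i\mathbb Z\setminus\{0\}$.

For a word $w$ of length $n$ and $\lambda=(\lambda_0,\dots,\lambda_n)\in\mathbb C^{n+1}$, define

$$\rho_{w,\lambda}(v)=\theta(v)\operatorname{diag}(\lambda)+\sum_{k=1}^nv^{w_k}E_{k-1,k}\qquad(v\in E),$$

where the $E_{ij}$ are matrix units. Extend $\rho_{w,\lambda}$ multiplicatively to entire series. The matrix $M=\rho_{w,\lambda}(g)$ is upper triangular, with diagonal entries $y_i=e^{\tau\lambda_i}$. Solving the linear equation $dM=M\rho_{w,\lambda}(dX)$ gives

$$M_{ij}=e^{\tau\lambda_j}\int_{t_{i+1}<\dots<t_j}\prod_{k=i+1}^je^{(\lambda_{k-1}-\lambda_k)x_{t_k}}\,dX^{w_k}_{t_k}.\tag{1}$$

By (F1), these entries are entire in $\lambda$ and jointly continuous on $\mathbb C^{n+1}\times K$.

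A *chain* is a set $c=\{0=i_0<\dots<i_r=n\}$. We write $M_c=M_{i_0i_1}\cdots M_{i_{r-1}i_r}$. For $f$ holomorphic near the spectrum of $M$, expansion of the resolvent gives the classical formula [9, Chapter 4]

$$f(M)_{0n}=\sum_cM_c\,f[y_i:i\in c],\tag{2}$$

where the bracket denotes a divided difference. In particular, if the $y_i$ are distinct, the spectral projection for $y_j$ has corner entry

$$P^w_j(\lambda;g)=\sum_{c\ni j}M_c\prod_{i\in c\setminus\{j\}}(y_j-y_i)^{-1}.\tag{3}$$

Define

$$\Lambda_w(\lambda;g)=\sum_cM_c\,\Delta\big((\tau\lambda_i)_{i\in c}\big),\qquad \Delta(v_0,\dots,v_r)=\sum_j\frac{v_j}{\prod_{i\ne j}(e^{v_j}-e^{v_i})},$$

with removable singularities filled in. When the $y_i$ are distinct, $\Lambda_w=\tau\sum_j\lambda_jP^w_j$.

Choose $\tau_*>\max_K|\tau|$, and let

$$\Omega=\big\{\lambda:\ \lambda_i-\lambda_j\notin\{\mathrm iy:y\in\mathbb R,\ |y|\ge2\pi/\tau_*\}\text{ for all }i,j\big\}.$$

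This set is open and star-shaped about zero. It contains every $\lambda$ whose entries have distinct real parts.

**Lemma B.1.** *The function $\Lambda_w(\lambda;g)\prod_{i<j}\mathsf e(\tau(\lambda_i-\lambda_j))$ is entire in $\lambda$ and jointly continuous on $\mathbb C^{n+1}\times K$. In particular, $\Lambda_w$ is jointly continuous on $\Omega\times K$ and holomorphic in $\lambda$ there. Its Taylor series at zero is*

$$\sum_k\rho_{w,\lambda}\big((\log g)_k\big)_{0n}.\tag{4}$$

*Proof.* The function $\Delta(v)\prod_{i<j}(e^{v_i}-e^{v_j})$ is entire and antisymmetric, so it is divisible by $\prod_{i<j}(v_i-v_j)$. Hence $\Delta(v)\prod_{i<j}\mathsf e(v_i-v_j)$ is entire. This proves the first two assertions.

Suppose that all $|\tau\lambda_i|<1/2$. For $|\zeta|\le1$, the spectrum of $\sum_k\zeta^k\rho_{w,\lambda}(g_k)$ lies in $\{|y-1|<1\}$. The principal logarithm of this matrix is therefore holomorphic near the closed unit disc, with Taylor series $\sum_k\zeta^k\rho_{w,\lambda}((\log g)_k)$. By (2), its corner entry at $\zeta=1$ is $\Lambda_w$. The $k$th term of (4) is a homogeneous polynomial of degree $k-n$ in $\lambda$, and vanishes if $k<n$. So (4) is the Taylor series. ∎

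Now let $u$ be a word of length $r\ge1$, and let $\beta=(\beta_1,\dots,\beta_{r-1})$ satisfy

$$\operatorname{Re}\beta_k=k-r.\tag{5}$$

For $\tau\ne0$, take $M=\rho_{u,(z,\beta,0)}(g)$ and put

$$\mathcal R_u(z,\beta;g)=\sum_cM_c\prod_{i\in c\setminus\{0,r\}}(1-y_i)^{-1}.$$

This function is entire in $z$. By (3),

$$P^u_r((z,\beta,0);g)=\frac{\mathcal R_u(z,\beta;g)}{1-e^{\tau z}}.\tag{6}$$

Write $z_m=2\pi\mathrm im/\tau$.

**Definition B.1.** A signature $g$ is *resonant* if $\mathcal R_u(z_m,\beta;g)\ne0$ for some $\theta$ with $\tau\neq0$, some nonempty word $u$, some $\beta$ satisfying (5) and some integer $m\ne0$.

The next lemma replaces the product rule. Inserting the word $u$ into another word multiplies two path functionals in the residue.

**Lemma B.2 (Factorisation of residues).** *Let $w=w'w''$, with $|w|=n$ and $|w'|=j$. Let $\alpha_0,\dots,\alpha_n$ be distinct numbers in $(0,1/2)$. Choose $0<\eta<1/2$ smaller than all their mutual distances. For $u$ and $\beta$ as above, put*

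$$\lambda(z)=(\alpha_0+z,\dots,\alpha_j+z,\ \alpha_j+\beta_1,\dots,\alpha_j+\beta_{r-1},\ \alpha_j,\dots,\alpha_n)$$

*and $H(z;g)=\Lambda_{w'uw''}(\lambda(z);g)$.*

*On the strip $|\operatorname{Re}z|<\eta$, the function $\mathsf e(\tau z)H(z;g)$ is holomorphic in $z$ and jointly continuous in $(z,g)$. Off the imaginary axis in this strip, $\lambda(z)\in\Omega$. For $\tau\ne0$ and $m\ne0$,*

$$\operatorname*{Res}_{z=z_m}H(z;g)=z_m\,\mathcal R_u(z_m,\beta;g)\,P^w_j(\alpha;g).\tag{7}$$

*Proof.* In the strip, the only two entries of $\lambda(z)$ that can have equal real parts are those with indices $j$ and $j+r$. Their difference is $z$. The first two assertions follow from this and Lemma B.1.

Expand $H$ as $\tau\sum_i\lambda_iP_i^{w'uw''}$, using (3). A term can be singular at $z_m$ only if $i\in\{j,j+r\}$ and its chain contains both of these indices. Put $y=e^{\tau\alpha_j}$. Then $y_j-y_{j+r}=y(e^{\tau z}-1)$, so the residue is

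$$\frac{z_m}{y}\sum_{c\ni j,\,j+r}M_c\prod_{i\in c\setminus\{j,j+r\}}(y-y_i)^{-1},$$

evaluated at $z=z_m$. Cut each chain at $j$ and at $j+r$. The sum becomes a product of three sums.

By (1), adding a constant $b$ to a block of parameters multiplies all entries in that block by $e^{\tau b}$. Since $e^{\tau z_m}=1$, the first block is the one with parameters $(\alpha_0,\dots,\alpha_j)$. By (3), the first and third sums therefore have product $P^w_j(\alpha;g)$.

The middle block has the parameters $(z_m,\beta,0)$ shifted by $\alpha_j$. Each term of the middle sum has one more matrix entry than it has denominators. That sum is therefore $y\,\mathcal R_u(z_m,\beta;g)$, and (7) follows. ∎

**Proposition B.1 (No cancellation).** *Let $\mu$ be a finite signed Borel measure on an admissible set $K$. Suppose that the series $\int\log g\,d\mu(g)$ is entire. Then the set $U$ of resonant elements is open in $K$, and*

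$$\int_UG\,d\mu=0$$

*for every bounded, Borel, homogeneous function $G$ on $K$.*

*Proof.* Fix $\theta$, $u$, $\beta$ and $\psi\in C_c^\infty(\mathbb C)$. Define

$$\kappa(g)=\sum_{m\ne0}\psi(z_m)\,z_m\,\mathcal R_u(z_m,\beta;g)$$

when $\tau\ne0$, and $\kappa(g)=0$ otherwise. There is $\delta>0$ such that $\kappa=0$ where $|\tau|<\delta$. Only finitely many $m$ contribute on $K$, so $\kappa$ is continuous. Put $K^\delta=\{g\in K:|\tau|\ge\delta\}$.

*Step 1: integrating the residues.* Take $w$, $j$, $\alpha$ and $H$ as in Lemma B.2. Multiplying $\psi$ by a cutoff in $\operatorname{Re}z$ that equals $1$ near zero does not change $\kappa$. So we may assume that $\psi$ is supported in the strip. The Cauchy–Pompeiu formula and (7) give

$$\kappa(g)P^w_j(\alpha;g)=-\frac1\pi\int_{\mathbb C}H(z;g)\,\bar\partial\psi(z)\,dA(z),\tag{8}$$

where $dA$ is area measure. When $\tau=0$ the right side vanishes, and we read the left side as zero.

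If $\log g=c\log h$, then (4) and analytic continuation in $\Omega$ give $H(z;g)=cH(z;h)$ off the imaginary axis. For the empty word $w$ we have $P^w_0=1$, so (8) shows that $\kappa$ is homogeneous.

Let $\mathbf x=\int\log g\,d\mu$. The function $\int\Lambda_{w'uw''}(\lambda;g)\,d\mu(g)$ is holomorphic on $\Omega$. Its Taylor series is (4) for the word $w'uw''$, with $\mathbf x$ in place of $\log g$. Since $\mathbf x$ is entire and $\Omega$ is connected, it is the restriction of an entire function. Hence $\int H(z;g)\,d\mu(g)$ agrees almost everywhere in the strip with an entire function of $z$.

On the support of $\psi$ we have $|H(z;g)|\le C/|\mathsf e(\tau z)|$. The zeros of $\mathsf e$ are simple, so this bound is integrable there, uniformly for $|\tau|\le\tau_*$. We may therefore integrate (8) against $\mu$ and apply Fubini's theorem. An entire function integrates to zero against $\bar\partial\psi$, so

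$$\int_{K^\delta}\kappa(g)P^w_j(\alpha;g)\,d\mu(g)=0.\tag{9}$$

*Step 2: recovering an algebra.* Let $\varpi(g)=\tau^{-1}\log g$, a continuous map on $K^\delta$. For small $\alpha$, the spectral decomposition gives

$$\sum_je^{\alpha_j}P^w_j(\alpha;g)=\exp\big(\tau^{-1}\log\rho_{w,\alpha}(g)\big)_{0n}.$$

As $\alpha\to0$, the right side tends to $\langle\exp\varpi(g),w\rangle$ uniformly on $K^\delta$. By (9),

$$\int_{K^\delta}\kappa(g)\,\langle\exp\varpi(g),w\rangle\,d\mu(g)=0\qquad\text{for every word }w.$$

Exponentials of Lie series satisfy the shuffle identities. So the functions $\langle\exp(\cdot),w\rangle$ span a unital algebra that separates the points of the compact set $\varpi(K^\delta)$. By the Stone–Weierstrass theorem, the image of the measure $\kappa\mu$ under $\varpi$ is zero.

*Step 3: dividing by $\kappa$.* Let $G$ be bounded, Borel and homogeneous, and suppose that it vanishes where $\kappa$ does. On $K^\delta$, both $G/\tau$ and $\kappa/\tau$ are constant on the fibres of $\varpi$. For $\epsilon>0$, so is the bounded function $\mathbf 1_{\{|\kappa/\tau|>\epsilon\}}G/\kappa$.

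A continuous surjection between compact metric spaces has a Borel section. This function is therefore a bounded Borel function of $\varpi$. By Step 2, its integral against $\kappa\mu$ is zero. Letting $\epsilon\to0$ gives $\int G\,d\mu=0$.

*Step 4: exhaustion.* The set $U$ is the union of the open sets $\{\kappa\ne0\}$ over all choices of $\theta,u,\beta,\psi$. Countably many of them cover $U$, say those given by $\kappa_1,\kappa_2,\dots$. If $G$ is any bounded, Borel, homogeneous function, Step 3 applies to each function

$$G\,\mathbf 1_{\{\kappa_1=\dots=\kappa_{i-1}=0,\ \kappa_i\ne0\}}.$$

Summing over $i$ completes the proof. ∎

It remains to identify the paths that are not resonant.

**Lemma B.3.** *If $g\in\mathcal S$ has $g_1\ne0$ and is not resonant, then $g$ is straight.*

*Proof.* Choose $\theta$ with $\tau=1$. Write $g=S(X)$ with $X$ defined on $[0,1]$, and extend $X$ to $\mathbb R$ by repeating its increments. Then $x_{t+1}=x_t+1$, and $|x_t-t|\le C_0$ for some $C_0$.

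*Step 1: translation invariance.* For real $\varphi\in C_c^\infty(\mathbb R)$, let $\Gamma_\varphi(s)\in\mathcal S$ be the signature of the path $\int\varphi(x_t-s)\,dX_t$, $t\in\mathbb R$. This path moves only during a bounded time interval. The function $\Gamma_\varphi$ has period $1$. We claim that it is constant.

Fix a word $u$ of length $r\ge1$, and put $f(s)=\langle\Gamma_\varphi(s),u\rangle$. For large $s$ the integrand vanishes on $t\le0$. Then $f(s)$ is an iterated integral over $[0,k]$, for every sufficiently large integer $k$. By Fourier inversion,

$$\varphi(x)=\int_{\operatorname{Re}\xi=-1}\hat\varphi(\xi)e^{\xi x}\,d\xi,$$

where $\hat\varphi$ is entire and rapidly decreasing in vertical strips. Put $\lambda_i=\xi_{i+1}+\dots+\xi_r$ and $\lambda_r=0$, and let $M=\rho_{u,\lambda}(g)$. By (F1), and by (1) for $k$ copies of $X$,

$$f(s)=\int_{\operatorname{Re}\xi_1=\dots=\operatorname{Re}\xi_r=-1}e^{-s\lambda_0}(M^k)_{0r}\prod_i\hat\varphi(\xi_i)\,d\xi .$$

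Here $(M^k)_{0r}=\sum_jy_j^kP^u_j$, with $|y_j|=e^{j-r}$ and $y_r=1$. By (F1), the entries of $M$ grow at most polynomially in $\xi$ in vertical strips. By (3), so do the $P^u_j$ on the contour. Let $k\to\infty$. Dominated convergence and (6) give

$$f(s)=\int e^{-s\lambda_0}\,\frac{\mathcal R_u(\lambda_0,\beta;g)}{1-e^{\lambda_0}}\prod_i\hat\varphi(\xi_i)\,d\xi,$$

where $\beta=(\lambda_1,\dots,\lambda_{r-1})$ satisfies (5).

Move the $\xi_1$ contour to the right until $\operatorname{Re}\lambda_0=1$, using horizontal segments on which $\operatorname{Im}\lambda_0$ is a large odd multiple of $\pi$. This leaves $\beta$ unchanged. Since $g$ is not resonant, the singularities at $\lambda_0=2\pi\mathrm im$, $m\ne0$, are removable. The residue at $\lambda_0=0$ does not depend on $s$, and the shifted integral is $O(e^{-s})$. So the periodic function $f$ has a limit at $+\infty$, and is constant. This proves the claim.

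*Step 2: fractional powers.* Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $A=C_0+2$ and

$$\varphi_k(x)=\chi(-x-A)\,\chi(x-A-k),\qquad k=0,1 .$$

For $s\in[0,1]$, let $a_s$ be the signature of $\int\chi(s-x_t-A)\,dX_t$ over $t\le0$. Let $b_s$ be the signature of $\int\chi(x_t-s-A)\,dX_t$ over $t\ge0$. Splitting time at $0$ and $k$ gives $\Gamma_{\varphi_k}(s)=a_sg^kb_s$. By Step 1,

$$a_sb_s=a_0b_0,\qquad a_sgb_s=a_0gb_0 .$$

Hence $h_s:=a_s^{-1}a_0=b_sb_0^{-1}$ belongs to $\mathcal S$ and commutes with $g$. Moreover $\theta((a_s)_1)=\int_{s-A}^\infty\chi$, so $\theta((h_s)_1)=s$.

The Lie series $\log h_s-s\log g$ commutes with $\log g$. Suppose that it is nonzero, with lowest term $v$ of degree $n$. Then $v\otimes g_1=g_1\otimes v$, which forces $v$ to be a multiple of $g_1^{\otimes n}$. Since $v$ is a Lie element, $n=1$. But then $\theta(v)=0$ and $\theta(g_1)=1$ give $v=0$, a contradiction.

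Thus $g^s=h_s\in\mathcal S$ for $s\in[0,1]$, and hence $g^s\in\mathcal S$ for all real $s$. By Lemma A.1, $g$ is straight. ∎

### B.2 Proof of Theorem 4.1

Both conditions hold for Logsig-OLR models and pass to uniform limits, so they are necessary.

Suppose that $F$ satisfies them. By the Hahn–Banach and Riesz theorems, it suffices to prove $\int F\,d\mu=0$ for every finite signed Borel measure $\mu$ on $K$ with $\int\log g\,d\mu=0$.

For $k\ge1$, put

$$K_k=\{g\in K:(\log g)_n=0\text{ for all }n<k\},\qquad U_k=\{g\in K_k:\Phi_k(g)\text{ is resonant}\}.$$

By Lemma A.2, $U_k\subset K_k\setminus K_{k+1}$. By Lemmas A.2 and B.3, the Borel set $Z_k=K_k\setminus(K_{k+1}\cup U_k)$ consists of straight elements. We prove by induction on $k$ that

$$\int_{U_k}G\,d\mu=0\quad\text{for every bounded, Borel, homogeneous }G.\tag{10}$$

Assume (10) for all smaller indices. The coordinates of $\log g$ are homogeneous, so

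$$\int_{K_k}\log g\,d\mu=-\int_{Z_1\cup\dots\cup Z_{k-1}}\log g\,d\mu,$$

where the right side is zero if $k=1$. Apply $\Phi_k$. By Lemma A.2, the left side becomes $\int_{K_k}\log\Phi_k(g)\,d\mu$. By Lemma A.3, the right side becomes an entire series.

By (F3) and Lemma A.2, $\Phi_k$ maps $K_k$ homeomorphically onto an admissible set, and carries homogeneous functions to homogeneous functions. Proposition B.1, applied to the image of $\mu|_{K_k}$, now gives (10).

Let $Z=K\setminus\bigcup_kU_k$. Since $\bigcap_kK_k\subset\{1\}$, we have $Z\subset K_{\rm str}$. By (10), $\int_KG\,d\mu=\int_ZG\,d\mu$ for every bounded, Borel, homogeneous $G$. In particular, $\mu|_Z$ annihilates every Logsig-OLR model. Condition 2 then gives $\int_ZF\,d\mu=0$, and condition 1 gives $\int_KF\,d\mu=0$.

Under the hypotheses of the last assertion of the theorem, condition 2 is empty, and every function on $K$ is homogeneous by Lemma 2.1. ∎

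## C Proof of the Degree Comparison Theorem

In this appendix, paths are time-augmented on $[0,1]$ and $\theta$ is the time coordinate. For an integer $m\ne0$ and a letter $b$, put

$$c^b_m(g)=\int_0^1e^{2\pi\mathrm imt}\,dX^b_t=\sum_{k\ge0}(2\pi\mathrm im)^k\langle g,1^kb\rangle .$$

### C.1 Auxiliary Lemma

**Lemma C.1.** *There are constants $C$ and $\gamma$, depending only on $m$, with the following property. Let $n\ge2$, $|w|\le n$ and $D\ge1$. There is a complex linear functional $\ell$ of degree at most $D$ such that, for the signature $g$ of every time-augmented path on $[0,1]$,*

$$|c^b_m(g)\langle g,w\rangle-\ell(\log g)|\le(Cn|g|_\gamma)^{Cn}\,2^{-D}.$$

*Proof.* Put $k=|w|$ and $z=2\pi\mathrm im$. For $\omega\in\mathbb C$ with $|\omega|=1$, let $\alpha_j=\omega j/(8n)$ for $0\le j\le k$. Write $\rho=\rho_{w,\alpha}$, and define

$$\sigma(v)=\begin{pmatrix}\rho(v)+z\theta(v)I&v^b\operatorname{diag}(e^{\alpha_0},\dots,e^{\alpha_k})\\0&\rho(v)\end{pmatrix}\qquad(v\in E).$$

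Extend $\sigma$ multiplicatively. Then

$$\sum_i\zeta^i\sigma(g_i)=\begin{pmatrix}e^{\zeta z}M(\zeta)&V(\zeta)\\0&M(\zeta)\end{pmatrix},$$

where $M(\zeta)$ and $V(\zeta)$ are upper triangular. The eigenvalues $e^{\zeta\alpha_j}$ of $M(\zeta)$ are distinct for $0<|\zeta|<3$. Let $P_j(\zeta)$ be the corresponding spectral projections.

Let $f(\zeta)$ be the top right entry of $\sum_i\zeta^i\sigma((\log g)_i)$. For small $\zeta$, this sum is the principal logarithm of the block matrix. The top right block of the resolvent is $(y-e^{\zeta z}M)^{-1}V(y-M)^{-1}$. Cauchy's formula therefore gives, for small $\zeta\ne0$,

$$f(\zeta)=\sum_{i,j=0}^k\big[P_i(\zeta)V(\zeta)P_j(\zeta)\big]_{0k}\,\frac{e^{-\zeta\alpha_j}}{\mathsf e(\zeta(z+\alpha_i-\alpha_j))}.\tag{11}$$

Put

$$Q(\zeta)=\prod_{j=-k}^k\mathsf e\big(\zeta(z+\omega j/(8n))\big).$$

By (11), $Qf$ extends holomorphically to $|\zeta|<3$.

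Take $\gamma=2|z|+6$. On $|\zeta|=2$, the entries of $M$ and $V$ are bounded by $|g|_\gamma$, and the eigenvalues of $M$ are at least $1/(Cn)$ apart. Formula (3), applied to each entry of $P_j$, gives $|Qf|\le(Cn|g|_\gamma)^{Cn}$ on that circle. By Cauchy's estimates, the Taylor polynomial of $Qf$ of degree $D$, evaluated at $1$, differs from $(Qf)(1)$ by at most $(Cn|g|_\gamma)^{Cn}2^{-D}$. Since $Q$ does not depend on $g$, this value of the Taylor polynomial is a linear functional of $\log g$ of degree at most $D$.

We now compute $(Qf)(1)$. At $\zeta=1$, the factor of $Q$ with $j=0$ vanishes. The product $Q_0$ of the other factors satisfies $|Q_0|\ge(Cn)^{-2n}$. So only the terms with $i=j$ in (11) survive.

The projection $P_j$ is upper triangular of rank one, with a single nonzero diagonal entry. Hence $P_jVP_j=\operatorname{tr}(P_jV)P_j=V_{jj}P_j$. At $\zeta=1$,

$$V_{jj}=\int_0^1e^{(z+\alpha_j)t}\,e^{\alpha_j}\,e^{\alpha_j(1-t)}\,dX^b_t=e^{2\alpha_j}c^b_m(g).$$

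It follows that

$$(Qf)(1)=Q_0\,c^b_m(g)\sum_je^{\alpha_j}[P_j(1)]_{0k}=Q_0\,c^b_m(g)\,\rho_{w,\alpha}(g)_{0k}.$$

The last factor is entire in $\omega$, and equals $\langle g,w\rangle$ at $\omega=0$. Dividing by $Q_0$ and averaging over $|\omega|=1$ gives the required functional. ∎

### C.2 Proof of Theorem 4.2

Constants below depend only on $K$.

If all the $c^b_m(g)$ vanish, the underlying path is a line segment, by uniqueness of Fourier coefficients. By compactness, finitely many of these functions, say $c_1,\dots,c_J$, have no common zero on $K$.

By the Stone–Weierstrass theorem, we can approximate $\bar c_\nu/\sum_i|c_i|^2$ on $K$ by complex linear functionals $a_\nu$ of the signature. Fix them so that

$$v=1-\sum_\nu c_\nu a_\nu\quad\text{satisfies}\quad|v|\le\tfrac12\text{ on }K .$$

Then

$$f=fv^N+\sum_\nu c_\nu h_\nu,\qquad h_\nu=fa_\nu\sum_{i<N}v^i,$$

and $|fv^N|\le C2^{-N}$ on $K$.

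Regard these functions as series of words, multiplied by the shuffle product. The norm $\|h\|_*=\sum_w|h_w|/|w|!$ is submultiplicative for this product, and is finite for each $c_\nu$. Hence $\|h_\nu\|_*\le C^N$.

Evaluate $h_\nu$ at the dilated signature $\sum_i\zeta^ig_i$. By (F1) and the shuffle identity, the result is entire in $\zeta$. It is bounded by $C^N$ on $|\zeta|=2$, uniformly on $K$. By Cauchy's estimates, there is $n\le C'N$ such that the part of $h_\nu$ of degree at most $n$ approximates $h_\nu$ within $2^{-N}$ on $K$. This part has $\ell^1$ norm at most $n!\,C^N$.

Apply Lemma C.1 to each of its words, and sum. We obtain a functional $\ell$ of degree at most $D$ with

$$\sup_{g\in K}|f(g)-\ell(\log g)|\le C2^{-N}+J\,n!\,C^N(Cn)^{Cn}2^{-D}.$$

For $D=\lceil C''N\log N\rceil$, the second term is at most $2^{-N}$. Taking real parts, and replacing $N$ by $N$ plus a constant, completes the proof. ∎

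## D Proof of Theorem 4.3

Fix $p\in(2,3)$.

**Part 1.** Let $g=S(X)_{0,1}$. By the Itô isometry and hypercontractivity, the $L^q$ norms of Brownian iterated integrals decay faster than any exponential in their length. So $|g|_\gamma$ has moments of all orders. Put $c=c^2_1(g)$, a nondegenerate complex Gaussian variable. Letting $D\to\infty$ in Lemma C.1 shows that $c\langle g,w\rangle$ belongs to the closed complex span of the $\ell(L_1)$ in $L^q$, for every word $w$.

Suppose that $Z$, in the dual of $L^q$, annihilates this span. Then $Zc\in L^s$ for some $1<s<\infty$, and $Zc$ annihilates every $\langle g,w\rangle$. By the shuffle identity, it annihilates every polynomial in the Gaussian variables $\int_0^1t^k\,dW^b_t$. These variables generate $\sigma(W)$, and their polynomials are dense in the dual of $L^s$. So $Zc=0$. Since $c\ne0$ almost surely, $Z=0$. The Hahn–Banach theorem gives the claim.

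**Part 2.** We first show that almost surely there are no $t,\epsilon>0$ with $t+\epsilon\le1$ such that

$$W_{t+s}-W_t=W_s\qquad(0\le s\le\epsilon).\tag{12}$$

It suffices to treat one coordinate of $W$. Fix a rational $\delta\in(0,1/6]$. The curve

$$t\longmapsto(W_{t+i\delta}-W_t)_{i=1,2,3},\qquad 3\delta\le t\le1-3\delta,$$

is Hölder continuous of order $2/5$, so its image is Lebesgue null in $\mathbb R^3$. The curve is independent of $(W_\delta,W_{2\delta},W_{3\delta})$, which has a density. Almost surely, therefore, it misses this point. Taking the union over $\delta$ excludes (12).

Work on Wiener space, and discard a null set so that the following hold: (12) never occurs, $W$ is linear on no interval, $Y$ is continuous with $Y_0=0$, and $Y_t$ is a function of $W|_{[0,t]}$ for each rational $t$. By continuity, the last property then holds for all $t$.

By Lusin's theorem, there is a compact set $\mathcal K_n$ of the remaining sample paths, of probability at least $1-2^{-n}$, on which $\|X\|$ is bounded and the processes $Y$ and $S(X)_{0,\cdot}$ depend continuously on the sample path. The set

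$$K=\{S(X(\omega))_{0,t}:\omega\in\mathcal K_n,\ 0\le t\le1\}$$

is admissible. Time-augmented signature paths are injective, so by (F2) an element of $K$ determines $t$ and $\omega|_{[0,t]}$. Hence

$$F\big(S(X(\omega))_{0,t}\big)=Y_t(\omega)$$

defines a function on $K$. It is continuous because $\mathcal K_n\times[0,1]$ is compact.

By Lemma A.1, $K_{\rm str}=\{1\}$. Since $F(1)=0$, condition 2 of Theorem 4.1 holds.

Suppose that two distinct elements of $K\setminus\{1\}$ have proportional logarithms. Their durations differ, say $t<t'$, and the two elements commute. By (F2), concatenating the two time-augmented paths in either order gives the same path. The longer path then satisfies (12) with $\epsilon=t'-t$, which is excluded. Together with $F(1)=0$, this shows that $F$ is homogeneous.

Theorem 4.1 now gives $\ell_n$ with $\sup_t|Y_t-\ell_n(L_t)|\le2^{-n}$ on $\mathcal K_n$. The Borel–Cantelli lemma completes the proof. ∎
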